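# Exact Error Exponents for the Truncated Dirichlet Process in Normal Mixtures

Claude

*Autonomous unpublished manuscript*

Cutting the stick-breaking series of a Dirichlet process at $N$ terms changes the marginal density of $n$ observations from a normal mixture. We determine the exact power of $n$ at which the resulting $\mathcal L_1$ error decays. The component means have a normal prior, and the variances are either independent inverse gamma, equal and unknown with prior mass near zero, or equal and known. For a fixed mass parameter we find the exponent whenever $N$ is proportional to $\log n$. With a known variance it involves the detection boundary for sparse normal mixtures and the ratio of the prior variance to the kernel variance. For a gamma prior on the mass parameter we find the exponent whenever $N$ is proportional to $(\log n)^2$, and we show that this many terms are needed for polynomial accuracy. The upper bounds follow from a finite-sample inequality, valid for every reference distribution, that is quadratic in the discarded mass. The lower bounds follow from a convexity argument. For uniform variance priors the exponent is located within an explicit interval.

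**Key Words:** Blocked Gibbs sampler; Detection boundary; Large deviations; Marginal density; Stick-breaking; Total variation.

## 1. INTRODUCTION

Truncating the series of Sethuraman (1994) is a standard way to compute with the Dirichlet process of Ferguson (1973). It is the basis of the blocked Gibbs sampler; see Ishwaran and Zarepour (2000) and Ishwaran and James (2001). For normal mixtures, Theorem 1 of Ishwaran and James (2002) bounds the $\mathcal L_1$ distance between the truncated and exact marginal densities by four times the probability that some observation falls in the discarded part of the series. They approximate this bound by $4n\exp\{-(N-1)/\alpha\}$, where $\alpha$ is the mass parameter.

Campbell, Huggins, How, and Broderick (2019) extended this type of bound to normalized random measures. Dong (2026) stated the closed form $2n\{\alpha/(1+\alpha)\}^{N-1}$ and observed that the exponential approximation can fall far below the bound it approximates. Nguyen, Huggins, Masoero, Mackey, and Broderick (2020) gave upper and lower bounds for a different approximation, the finite symmetric Dirichlet prior. Ascolani (2026) showed, for data from a fixed finite location mixture, that order $\log n$ terms suffice to reproduce the posterior of the allocation variables, and that they are necessary when $\alpha$ is large.

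These results do not say how large the error in the marginal density of a truncated normal mixture really is. This article answers that question on the scale of powers of $n$.

### 1.1 THE HIERARCHICAL MODEL

For $z=(\mu,\tau)$, let $\phi_z$ be the normal density with mean $\mu$ and variance $\tau$, and write $f_P=\int\phi_z\,P(dz)$. Let $V_1,V_2,\ldots$ be iid Beta$(1,\alpha)$, and put
$$R_j=\prod_{i\le j}(1-V_i),\qquad p_j=V_jR_{j-1},\qquad R_0=1.$$
Let $Z_j=(\mu_j,\tau_j)$ be iid from a reference distribution $H$, independently of the $V_j$. The Dirichlet process and its truncation are
$$P_\infty=\sum_{j\ge1}p_j\delta_{Z_j},\qquad P_N=\sum_{j<N}p_j\delta_{Z_j}+R\,\delta_{Z_N},\qquad R=R_{N-1}.$$
Given the mixing distribution $P$, the data $\mathbf X=(X_1,\ldots,X_n)$ are iid from $f_P$. The pair $(\alpha,H)$ may depend on random hyperparameters, in which case the description above is conditional on them.

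Let $m_N$ and $m_\infty$ be the marginal densities of $\mathbf X$, with all hyperparameters integrated out. The truncation error is
$$D_{N,n}=\int_{\Re^n}|m_N(\mathbf X)-m_\infty(\mathbf X)|\,d\mathbf X .$$
Let $\Xi$ consist of the hyperparameters and the retained pairs $(p_j,Z_j)_{j<N}$. It has the same law in the two models. We also use the larger quantity
$$D^*_{N,n}=E\,\|m_N(\cdot\,|\,\Xi)-m_\infty(\cdot\,|\,\Xi)\|_1\ \ge\ D_{N,n}.$$
In this notation, the inequality of Ishwaran and James (2002) reads
$$D_{N,n}\le 4E\{1-(1-R)^n\}.\tag{1.1}$$

### 1.2 GOALS AND OUTLINE

Section 2.1 gives a general upper bound. Section 2.2 contains the main result, Theorem 2, which identifies the limit of $\log D_{N,n}/\log n$ for three variance priors. Section 2.3 draws the consequences for the choice of $N$ and for the posterior. Section 3 compares the exponents with earlier bounds and treats the uniform variance prior. Proofs are in the Appendix.

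Two ideas come from the testing literature. Splitting a density into a square integrable part and a remainder, and the function $\beta$ in (2.5), come from the work of Ingster (1997) and Donoho and Jin (2004) on sparse mixtures. Cancelling the leading terms of an orthogonal expansion is familiar from moment matching; see Wu and Yang (2020).

## 2. ACCURACY OF THE TRUNCATED PRIOR

### 2.1 A BOUND FOR ANY REFERENCE DISTRIBUTION

For $N\ge2$, let $f=(1-R)^{-1}\sum_{j<N}p_j\phi_{Z_j}$ be the normalized retained mixture. For each $z$ choose a Borel set $B_z\subset\Re$, depending measurably on $z$ and $\Xi$, and define
$$d(z)=\Big(n\int_{B_z}\frac{\phi_z^2}{f}\Big)^{1/2}+n\int_{B_z^c}\phi_z .$$
The product $R\,d(z)$ controls how well $n$ observations can detect an extra component of weight $R$ at $z$.

**Theorem 1.** *Let $\alpha$ and $H$ be fixed, and let $n,N\ge2$. There is an absolute constant $C$ such that, for every choice of the sets $B_z$,*
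$$D^*_{N,n}\le C(1+\alpha\log n)\,E\big[\min\{1,R\,d(Z_N)\}^2\big].\tag{2.1}$$
*Also, for every $s\in[0,2]$,*
$$D^*_{N,n}\le 2n^sE(R^s)=2n^s\Big(\frac{\alpha}{\alpha+s}\Big)^{N-1}.\tag{2.2}$$

Inequality (2.2) is elementary, and its case $s=1$ is the closed form of Dong (2026). Inequality (2.1) also uses the kernel, through $d(z)$, which can be as small as order $\sqrt n$.

### 2.2 THE EXACT EXPONENT

Let the means $\mu_j$ be iid N$(\theta,\sigma^2)$ with $\sigma^2>0$ fixed. The center $\theta$ may be fixed or have any proper prior. The variances are independent of the means and follow one of three models.

- **(a)** The $\tau_j^{-1}$ are iid Gamma$(\nu_1,\nu_2)$.
- **(b)** All $\tau_j$ equal $\tau_0$, which has a proper prior with $\Pr(\tau_0\le\epsilon)>0$ for every $\epsilon>0$.
- **(c)** All $\tau_j$ equal a known constant $\tau_0$. We then write $\omega=\sigma^2/\tau_0$.

Model (a) is the default prior of Ishwaran and James (2002). Model (b) includes their equal variance model, with either an inverse gamma or a uniform prior for $\tau_0$. Define
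$$\psi(s)=\begin{cases}s&\text{in models (a) and (b),}\\[4pt] s\max\Big\{\dfrac12,\ \dfrac{s\omega}{1+s\omega}\Big\}&\text{in model (c).}\end{cases}\tag{2.3}$$

For the mass parameter we consider two regimes as $n\to\infty$, each with a constant $c\in(0,\infty)$.

- **(F)** $\alpha$ is fixed and $N/\log n\to c$. Put $\Lambda(s)=c\log(1+s/\alpha)$.
- **(G)** $\alpha$ has a gamma prior with shape $\eta_1$ and rate $\eta_2$, and $N/(\log n)^2\to c$. Put $\Lambda(s)=2\sqrt{c\eta_2s}$.

The hyperparameters $\alpha$, $\theta$ and $\tau_0$ are independent, and their priors do not depend on $n$.

**Theorem 2.** *In each of the models (a), (b) and (c), and in each of the regimes (F) and (G),*
$$D_{N,n}=n^{-\gamma(c)+o(1)},\qquad\text{where}\qquad \gamma(c)=\max_{0\le s\le2}\{\Lambda(s)-\psi(s)\}.\tag{2.4}$$
*The same is true of $D^*_{N,n}$.*

For fixed $\alpha$, this says that the expression $4n\exp\{-(N-1)/\alpha\}$ should be replaced by
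$$D_{N,n}=n^{o(1)}\min_{0\le s\le2}\ n^{\psi(s)}\Big(\frac{\alpha}{\alpha+s}\Big)^{N}.$$

**Remark 1.** The form of $\psi$ in model (c) comes from the sparse detection boundary
$$\beta(\zeta)=\begin{cases}1/2+\zeta^2,&0\le\zeta\le1/2,\\ 2\zeta-\zeta^2,&1/2\le\zeta\le1,\\ 1,&\zeta\ge1.\end{cases}\tag{2.5}$$
A component at distance $\zeta\sqrt{2\tau_0\log n}$ from a normal population becomes detectable when its weight exceeds about $n^{-\beta(\zeta)}$. The prior puts an atom there with probability about $n^{-\zeta^2/\omega}$. These two effects combine to give
$$\psi(s)=\max_{0\le\zeta\le1}\{s\beta(\zeta)-\zeta^2/\omega\}.\tag{2.6}$$
To check (2.6), note that on $[0,1/2]$ the objective is linear in $\zeta^2$ and equals $s/2$ at zero. On $[1/2,1]$ it is at most $s^2\omega/(1+s\omega)$. This value is attained, at $\zeta=s\omega/(1+s\omega)$, when $s\omega\ge1$, and it is at most $s/2$ otherwise.

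### 2.3 CHOOSING $N$

**Corollary 1.** *In models (a)–(c), fix $\kappa>0$ and let $N_\kappa(n)$ be the smallest $N$ with $D_{N,n}\le n^{-\kappa}$. If $\alpha$ is fixed, then*
$$\frac{N_\kappa(n)}{\log n}\to\min_{0<s\le2}\frac{\kappa+\psi(s)}{\log(1+s/\alpha)}.$$
*If $\alpha$ has the gamma prior in (G), then*
$$\frac{N_\kappa(n)}{(\log n)^2}\to\min_{0<s\le2}\frac{\{\kappa+\psi(s)\}^2}{4\eta_2s}.$$

The upper bound in Theorem 2 also applies to the posterior of all the retained weights and atoms.

**Corollary 2.** *Under the conditions of Theorem 2, let $\pi_N(\cdot|\mathbf X)$ and $\pi_\infty(\cdot|\mathbf X)$ be the two posteriors of $\Xi$. Then*
$$\int_{\Re^n}\|\pi_N(\cdot|\mathbf X)-\pi_\infty(\cdot|\mathbf X)\|_1\,m_\infty(\mathbf X)\,d\mathbf X\le n^{-\gamma(c)+o(1)}.$$

## 3. EXAMPLES AND COMPARISONS

### 3.1 FIXED MASS PARAMETER

In models (a) and (b), the exponent is
$$\gamma(c)=\begin{cases}0,&c\le\alpha,\\ c\log(c/\alpha)-c+\alpha,&\alpha\le c\le\alpha+2,\\ c\log(1+2/\alpha)-2,&c\ge\alpha+2.\end{cases}$$
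The right side of (1.1) is within constant factors of $E\min(1,nR)$. By the proof of Lemma 1 below, with the power 2 replaced by 1, its exponent is $\max_{0\le s\le1}\{\Lambda(s)-s\}$.

It follows that in models (a) and (b) the bound (1.1) has the right exponent when $c\le\alpha+1$, and is too large by a power of $n$ when $c>\alpha+1$. In model (c) we have $\gamma(c)>0$ exactly when $c>\alpha/2$, and (1.1) is too large by a power of $n$ for every such $c$.

*Table 1. Exponents of $1/n$ for $\alpha=1$ and $N\sim c\log n$.*

| | $c=1$ | $c=2$ | $c=3$ | $c=5$ |
|---|---|---|---|---|
| Bound (1.1) | 0 | 0.386 | 1.079 | 2.466 |
| True error, models (a) and (b) | 0 | 0.386 | 1.296 | 3.493 |
| True error, model (c) with $\omega\le1/2$ | 0.193 | 1.197 | 2.296 | 4.493 |
| $4n\exp\{-(N-1)/\alpha\}$ | 0 | 1 | 2 | 4 |

The last row shows that the exponential approximation can understate the true error itself by a power of $n$.

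### 3.2 GAMMA PRIOR FOR THE MASS PARAMETER

In models (a) and (b) under (G), we have $\gamma(c)=c\eta_2$ for $c\eta_2\le2$, and $\gamma(c)=2\sqrt{2c\eta_2}-2$ otherwise. Ishwaran and James (2002) recommend $\eta_2=2$. Under their full prior, an error of $1/n$ therefore requires $N\sim\frac12(\log n)^2$ terms. By Corollary 1, no truncation of order $\log n$ gives polynomial accuracy in any of the three models.

### 3.3 UNIFORM PRIOR FOR THE VARIANCES

For independent uniform variances we do not determine the exponent exactly, but we can bracket it.

**Proposition 1.** *Replace (a)–(c) by the assumption that the $\tau_j$ are iid Uniform$[0,T]$. Let $\omega=\sigma^2/T$ and $\gamma_0=\max_{0\le s\le2}\{\Lambda(s)-s\}$. Under (F) or (G),*
$$n^{-\gamma_0-2/(1+2\omega)+o(1)}\le D_{N,n}\le n^{-\gamma_0+o(1)}.$$

The rules suggested by Ishwaran and James (2002) for $\sigma^2$ and $T$ give $\omega=16$. The two exponents then differ by $2/33$.

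## 4. DISCUSSION

To first order, lumping the discarded mass onto one random atom introduces no error, because that atom has the correct mean measure. The error is therefore quadratic in the detectability of the discarded mass. Theorem 2 shows that in models (a)–(c) this accounts for the whole exponent.

Theorem 2 leaves factors $n^{o(1)}$ undetermined. In particular, it does not say whether $D_{N,n}\to0$ when $\gamma(c)=0$. For a guarantee at a given sample size one should use Theorem 1.

As in (1.1), the error is averaged over data generated by the prior. The $(\log n)^2$ requirement in regime (G) is caused by rare large values of $\alpha$, and it need not describe the posterior for a particular dataset.

## APPENDIX: PROOFS

Throughout, $\lambda=\log n$ and $\phi$ is the standard normal density.

**Proof of Theorem 1:** Condition on $\Xi$. In both models the sampling density is $(1-R)f+Rf_Q$, where the tail measure $Q$ is either $\delta_{Z_N}$ or $\sum_{j\ge N}(p_j/R)\delta_{Z_j}$. The latter is a Dirichlet process with parameter $\alpha H$.

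The number of observations drawn from the tail is Binomial$(n,R)$ in both models. Given that it is at most one, the data have the same law in both, because $EQ=H$. Hence the conditional distance is at most $2\min(1,n^2R^2)\le2(nR)^s$. Since $E(1-V_1)^s=\alpha/(\alpha+s)$, this proves (2.2).

For (2.1), let $G=\{z:R\,d(z)>1\}$. If $H(G)\ge1/2$, the conditional distance is at most $2\le4H(G)$. Otherwise, replace every tail atom that lies in $G$ by an independent draw from $H'=H(\cdot\,|\,G^c)$. The tail atoms are then iid from $H'$.

The expected number of distinct tail atoms used by the sample is at most $\sum_{i=0}^{n-1}\alpha/(\alpha+i)\le1+\alpha(1+\lambda)$. The replacement therefore changes each conditional data law by at most $2\{1+\alpha(1+\lambda)\}H(G)$ in $\mathcal L_1$.

After the replacement, put $g_{1,z}=\phi_z1_{B_z}$, $g_{2,z}=\phi_z1_{B_z^c}$ and
$$\Delta_i=R\int\Big(g_{i,z}-f\int g_{i,z}\Big)\,Q(dz),\qquad i=1,2.$$
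The sampling density is $f+\Delta_1+\Delta_2$, and $\int\Delta_1=0$. Let $t=R\int d(z)\,Q(dz)\le1$. Centering does not increase an $\mathcal L_2$ norm and at most doubles an $\mathcal L_1$ norm. Minkowski's inequality therefore gives
$$x_1:=\Big(n\int\Delta_1^2/f\Big)^{1/2}\le t,\qquad x_2:=n\|\Delta_2\|_1\le2t.$$

Expand $(f+\Delta_1+\Delta_2)^{\otimes n}$, and let $U_{j,l}$ be the sum of the terms with $j$ factors $\Delta_1$ and $l$ factors $\Delta_2$. Fix the positions of the factors $\Delta_2$. The products of $\Delta_1/f$ over distinct $j$-subsets of the other coordinates are orthogonal under the product density $f^{\otimes(n-l)}$. By the Cauchy–Schwarz inequality,
$$\|U_{j,l}\|_1\le\binom nl\|\Delta_2\|_1^l\binom{n-l}{j}^{1/2}\Big(\int\Delta_1^2/f\Big)^{j/2}\le\frac{x_1^j}{\sqrt{j!}}\,\frac{x_2^l}{l!}.$$
Thus $\sum_{j+l\ge2}\|U_{j,l}\|_1\le C_0t^2$ for an absolute constant $C_0$.

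The terms with $j+l\le1$ are affine in $Q$. Since $EQ=H'$ in both models, their expectations cancel. By Jensen's inequality, in both models,
$$E(t^2\,|\,\Xi)\le\int R^2d(z)^2\,H'(dz)\le2\int_{G^c}R^2d(z)^2\,H(dz).$$
Adding the bounds shows that the conditional distance is at most
$$C(1+\alpha\lambda)\Big\{H(G)+\int_{G^c}R^2d(z)^2\,H(dz)\Big\}.$$
Taking expectations gives (2.1). □

Two lemmas are needed for Theorem 2. Define the continuous function
$$J(b)=\max_{0\le s\le2}\{\Lambda(s)-sb\},$$
and let $\mathcal I$ be the event $\{\lambda^{-1}\le\alpha\le\lambda^2\}$. In both regimes, $\Pr(\alpha>\lambda^2)$ is smaller than every power of $n$.

**Lemma 1.** *Assume (F) or (G). For fixed $s\in[0,2]$, $b>0$ and integer $K\ge1$,*
$$E(R_{N-K}^s)\le n^{-\Lambda(s)+o(1)},\qquad E\big[\min(1,n^bR)^2;\,\mathcal I\big]\ge n^{-J(b)+o(1)}.$$

**Proof:** We have $E(R^s_{N-K})=E[\{\alpha/(\alpha+s)\}^{N-K}]$. This gives the first claim under (F), and also when $s=0$.

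Under (G) with $s>0$, the ranges $\alpha\le\sqrt\lambda$ and $\alpha>\lambda^2$ contribute less than any power of $n$. On the remaining range, the integrand times the prior density is at most
$$\lambda^{O(1)}\exp\{-\eta_2\alpha-(1-o(1))sN/\alpha\}.$$
The first claim follows from $\eta_2\alpha+sN/\alpha\ge2\sqrt{\eta_2sN}$.

For the second claim, let $s$ attain $J(b)$ and put $r=\Lambda'(s)$. Under (G) we have $s>0$, so $r$ is finite in both regimes. Optimality gives $r=b$ if $0<s<2$, $r\le b$ if $s=0$, and $r\ge b$ if $s=2$. In every case,
$$sr-2(r-b)_+=sb.\tag{A.1}$$

Given $\alpha$, the variable $W=-\log R$ is gamma with shape $N-1$ and rate $\alpha$. Under (F), $r=c/(\alpha+s)$, and Stirling's formula gives
$$\Pr(r\lambda\le W\le r\lambda+1)=n^{-\{\alpha r-c-c\log(\alpha r/c)\}+o(1)}=n^{-\Lambda(s)+sr+o(1)}.$$
Under (G), $r=\sqrt{c\eta_2/s}$. The event $c\lambda/r\le\alpha\le c\lambda/r+1$ has probability $n^{-c\eta_2/r+o(1)}=n^{-\Lambda(s)+sr+o(1)}$. Given this event, $W$ has mean $(r+o(1))\lambda$ and bounded variance.

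In both regimes, therefore, there is an event contained in $\mathcal I$, of probability $n^{-\Lambda(s)+sr+o(1)}$, on which $R=n^{-r+o(1)}$. On it, $\min(1,n^bR)^2=n^{-2(r-b)_++o(1)}$. Now apply (A.1). □

The next lemma turns a test function of one observation into a lower bound. Convexity makes every realization of the prior contribute with the same sign, so a rare event can be used without fear of cancellation.

**Lemma 2.** *Assume (F) or (G). Let $a_0$ be a measurable function on $\Re$, depending on $n$, such that $|a_0|\le\lambda^{-3}$ and $\int a_0\phi_z\ge0$ for every $z$ allowed by the model. Put*
$$a=a_0+4\lambda^2a_0^2,\qquad A(z)=\int a\,\phi_z .$$
*Suppose there are constants $b>0$ and $v\ge0$, and a fixed event $\mathcal H$ of positive probability determined by the hyperparameters other than $\alpha$, such that for all large $n$ we have on $\mathcal H$*
$$H\{A>1/n\}\le\lambda^{-5},\qquad H\{A\ge n^{b-1}\}\ge n^{-v}.\tag{A.2}$$
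*Then $\min_{1\le N'\le N}D_{N',n}\ge n^{-v-J(b)+o(1)}$.*

**Proof:** Take $n$ large, so that $|a|\le2|a_0|$ and $0\le A\le1$. Steps 1–3 apply to any truncation level $N\le\lambda^3$. Let
$$g(\mathbf X)=\prod_{i=1}^n\{1-a(X_i)\}>0.$$

*Step 1: $g$ is almost bounded.* Put $\ell=\lambda^2$. Since $|\ell a|\le1$,
$$(1-a)^\ell\le e^{-\ell a}\le1-\ell a+\ell^2a^2\le1-\ell a_0.$$
Hence $E(g^\ell\,|\,P)\le1$ for every $P$ allowed by the model, and so $E(g-e)_+\le e^{1-\ell}$. It follows that
$$\int g\,(m_N-m_\infty)\le eD_{N,n}+e^{1-\lambda^2}.\tag{A.3}$$

*Step 2: convexity.* We have $E(g\,|\,P)=F(\int A\,dP)$, where $F(t)=(1-t)^n$ is convex on $[0,1]$. Write $A_j=A(Z_j)$ and $S=\sum_{j<N}p_jA_j$, and put $q_j=p_j/R$ for $j\ge N$.

An atom selected from the tail with probabilities $q_j$ has law $H$, given $\Xi$. The left side of (A.3) is therefore the expectation of
$$Y=\sum_{j\ge N}q_jF(S+RA_j)-F\Big(S+R\sum_{j\ge N}q_jA_j\Big),$$
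and $Y\ge0$ by Jensen's inequality. Put
$$q=V_N,\qquad \bar A=\sum_{j>N}\frac{p_j}{R_N}A_j,\qquad S'=S+R\bar A,\qquad t=R(A_N-\bar A).$$
Jensen's inequality applied to the terms $j>N$ gives
$$Y\ge qF(S'+t)+(1-q)F(S')-F(S'+qt).$$
The right side is nondecreasing in $t\ge0$. Also, $F''$ is at least a constant multiple of $n^2$ on $[0,3/n]$. Thus, whenever $S'\le2/n$ and $t\ge0$,
$$Y\ge c_1q(1-q)\min(1,nt)^2,\tag{A.4}$$
where $c_1>0$ is an absolute constant.

*Step 3: a favorable event.* Condition on hyperparameters in $\mathcal H\cap\mathcal I$, and let $M=N+\lceil\lambda^4\rceil$. Consider three events:

1. $A_j\le1/n$ for all $j\le M$ with $j\ne N$;
2. $R_M/R_N\le1/n$;
3. $A_N\ge n^{b-1}$.

These events and the variables $q$ and $R$ are mutually independent. By (A.2), the first event has probability at least $1/2$ and the third at least $n^{-v}$. The second has probability at least $1/2$ by Markov's inequality, since $E(R_M/R_N)\le\exp\{-\lambda^4/(1+\lambda^2)\}$.

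When all three occur, $\bar A\le2/n$, $S'\le2/n$ and $t\ge Rn^{b-1}/2$. Moreover, $E\{q(1-q)\}=\alpha/\{(\alpha+1)(\alpha+2)\}$ is at least a constant multiple of $\lambda^{-2}$ on $\mathcal I$. Combining (A.3) and (A.4), and using $Y\ge0$ elsewhere, we obtain
$$eD_{N,n}+e^{1-\lambda^2}\ge c_2\Pr(\mathcal H)\,\lambda^{-2}n^{-v}\,E\big[\min(1,n^bR_{N-1})^2;\,\mathcal I\big],$$
with $c_2>0$ absolute. The right side is nonincreasing in $N$, so Lemma 1 completes the proof. □

**Proof of Theorem 2:** We bound $D^*_{N,n}$ from above and $D_{N,n}$ from below.

*Upper bound in models (a) and (b).* Apply (2.2) conditionally on the hyperparameters. Lemma 1 then gives $D^*_{N,n}\le n^{s-\Lambda(s)+o(1)}$ for every $s\in[0,2]$.

*Upper bound in model (c).* Rescale so that $\tau_0=1$, and identify $z$ with its mean, whose prior variance is now $\omega$. For $|z|=\zeta\sqrt{2\lambda}$ there is a set $B$ such that
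$$\Big(n\int_B\phi_z^2/\phi\Big)^{1/2}+n\int_{B^c}\phi_z\le2n^{\beta(\zeta)}.\tag{A.5}$$
By symmetry, take $z\ge0$. For $\zeta\le1/2$ use $B=\Re$, for which the integral is $e^{z^2}=n^{2\zeta^2}$. For $\zeta\ge1$ use $B=\emptyset$. For $1/2<\zeta<1$ use $B=(-\infty,\sqrt{2\lambda}]$. The normal tail bound then gives
$$\int_B\phi_z^2/\phi\le n^{2\zeta^2-(2\zeta-1)^2},\qquad\int_{B^c}\phi_z\le n^{-(1-\zeta)^2},$$
and each term in (A.5) is at most $n^{2\zeta-\zeta^2}$.

Fix $\epsilon>0$. Call an index $j$ good if $|Z_j-\theta|\le\epsilon\sqrt{2\lambda}$ and $V_j\ge n^{-\epsilon}$. Given $\alpha\le\lambda^2$, the indices fail to be good independently, each with probability at most $2n^{-\epsilon^2/\omega}+\lambda^2n^{-\epsilon}$. So there is a fixed $K$ such that, except with probability $O(n^{-\gamma(c)-1})$, we have $\alpha\le\lambda^2$ and some $j\le K$ is good.

For the first good index $j$, we have $f\ge n^{-\epsilon}R_K\phi_{Z_j}$. Choose the sets $B_z$ as in (A.5), translated by $Z_j$, and put $\zeta_N=|Z_N-\theta|/\sqrt{2\lambda}$. Since $\beta$ is 1-Lipschitz and $R_K\le1$,
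$$R\,d(Z_N)\le2n^{2\epsilon}\,(R/R_K)\,n^{\beta(\zeta_N)}.$$
The ratio $R/R_K$ has the law of $R_{N-1-K}$ and is independent of $\zeta_N$.

By (2.6), the contribution of $\{\zeta_N\le1\}$ to $E\,n^{s\beta(\zeta_N)}$ is $O(\sqrt\lambda\,n^{\psi(s)})$. The contribution of $\{\zeta_N>1\}$ is at most $2n^{s-1/\omega}\le2n^{\psi(s)}$. Now apply (2.1) conditionally on the hyperparameters, together with Lemma 1 and the inequality $\min(1,x)^2\le x^s$. This gives
$$D^*_{N,n}\le n^{4\epsilon+\psi(s)-\Lambda(s)+o(1)}+n^{-\gamma(c)-1+o(1)}.$$
Optimize over $s$ and let $\epsilon\downarrow0$.

*Lower bounds.* In each application of Lemma 2, the event $\mathcal H$ confines $\theta$ to a bounded set. On $\mathcal H$ we then have $H\{|\mu|>\lambda^{1/4}\}=o(\lambda^{-6})$. Let $\epsilon>0$ be small.

*Model (a).* Put $t_n=\lambda^{6/\nu_1}$, $x_0=\lambda\sqrt{t_n}$ and $a_0(x)=\lambda^{-3}1\{x>x_0\}$. Recall that $H\{\tau>t\}$ is of order $t^{-\nu_1}$ as $t\to\infty$.

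If $|\mu|\le\lambda^{1/4}$ and $\tau\le t_n$, then $A\le e^{-\lambda^2/8}$. This gives the first condition in (A.2). If $\mu\ge0$ and $\tau\ge x_0^2$, then $A$ is at least a constant multiple of $\lambda^{-3}$, and this set has $H$-probability at least $\lambda^{-O(1)}$. So Lemma 2 applies with $b=1-\epsilon$ and $v=\epsilon$. Let $\epsilon\downarrow0$ and note that $J(1)=\gamma(c)$.

*Model (b).* Include $\tau_0\le\epsilon$ in $\mathcal H$. Put $x_0=2\sqrt{\epsilon\lambda}$ and $a_0(x)=\lambda^{-3}1\{x>x_0\}$.

On $\mathcal H$, we have $A\le n^{-2+o(1)}$ for $|\mu|\le\lambda^{1/4}$, and $A\ge\lambda^{-3}/2$ for $\mu\ge x_0$. The latter set has $H$-probability $n^{-2\epsilon/\sigma^2+o(1)}$. So Lemma 2 applies with $b=1-\epsilon$ and $v=3\epsilon/\sigma^2$. Again let $\epsilon\downarrow0$.

*Model (c).* Take $\tau_0=1$ and fix $\zeta\in(0,1)$. Put
$$\xi=\min(2\zeta,1),\qquad y=\xi\sqrt{2\lambda},\qquad h=\lambda^{-1/2}.$$
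Let $k$ be an even integer with $k\sim\lambda/\sqrt{\log\lambda}$. To remove the contribution of atoms near the origin, we use the finite difference
$$a_0(x)=\frac{n^{-(1+\xi^2)/2-\epsilon}}{\phi(x)}\sum_{j=0}^k(-1)^j\binom kj\,1\{y+jh\le x<y+(j+1)h\}.$$
Its support lies within $o(\sqrt\lambda)$ of $y$, where $\phi=n^{-\xi^2+o(1)}$. Also $2^k=n^{o(1)}$. Therefore
$$|a_0|\le n^{-(1-\xi^2)/2-\epsilon+o(1)},\tag{A.6}$$
and in particular $|a_0|\le\lambda^{-3}$ for large $n$.

Since $\phi_z(x)/\phi(x)=e^{zx-z^2/2}$,
$$\int a_0\phi_z=n^{-(1+\xi^2)/2-\epsilon}\,e^{yz-z^2/2}\,(e^{hz}-1)^k\,\frac{e^{hz}-1}{z},\tag{A.7}$$
with the value at $z=0$ defined by continuity. Because $k$ is even, this is nonnegative for every $z$.

Suppose $|z|\le\lambda^{1/4}$. Then $e^{yz}=n^{o(1)}$ and $(e^{hz}-1)^k\le(2\lambda^{-1/4})^k$, so (A.7) is smaller than every power of $n$. On the support of $a_0$ we have $\phi_z=n^{-\xi^2+o(1)}$, so (A.6) gives $\int a_0^2\phi_z\le n^{-1-2\epsilon+o(1)}$. Hence $A(z)\le1/n$ for large $n$, which yields the first condition in (A.2).

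Suppose next that $0\le z-\zeta\sqrt{2\lambda}\le1$. Then $hz\to\sqrt2\,\zeta>0$, so the last two factors in (A.7) are $n^{o(1)}$. Thus
$$A(z)\ge n^{-(1+\xi^2)/2+2\xi\zeta-\zeta^2-\epsilon+o(1)}=n^{\beta(\zeta)-1-\epsilon+o(1)}.$$
This set of $z$ has $H$-probability $n^{-\zeta^2/\omega+o(1)}$. So Lemma 2 applies with $b=\beta(\zeta)-2\epsilon$ and $v=\zeta^2/\omega+\epsilon$.

Letting $\epsilon\downarrow0$, and using continuity at $\zeta=0$ and $\zeta=1$, we obtain
$$\limsup_{n\to\infty}\frac{-\log D_{N,n}}{\lambda}\le\min_{0\le\zeta\le1}\ \max_{0\le s\le2}\ \{\zeta^2/\omega+\Lambda(s)-s\beta(\zeta)\}.$$
The function $u\mapsto\beta(\sqrt u)$ is concave on $[0,1]$. The expression in braces is therefore continuous, convex in $u=\zeta^2$ and concave in $s$, on a product of compact intervals. By the minimax theorem (Sion 1958), the minimum and maximum may be interchanged. By (2.6), the result is $\gamma(c)$. □

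**Proof of Corollary 1:** Let $c_\kappa$ be the stated minimum. From (2.4), $\gamma(c)>\kappa$ when $c>c_\kappa$, and $\gamma(c)<\kappa$ when $c<c_\kappa$. The upper bound on $N_\kappa(n)$ follows from Theorem 2. The lower bounds in the proof of that theorem all come from Lemma 2, so they hold simultaneously for every smaller truncation level. This gives the lower bound on $N_\kappa(n)$. □

**Proof of Corollary 2:** The joint laws of $(\Xi,\mathbf X)$ are at $\mathcal L_1$ distance $D^*_{N,n}$. Adding and subtracting $\pi_N(\cdot|\mathbf X)\,m_N(\mathbf X)$ bounds the integral by $D_{N,n}+D^*_{N,n}$. Now apply Theorem 2. □

**Proof of Proposition 1:** The upper bound follows from (2.2) and Lemma 1. For the lower bound, rescale so that $T=1$, fix $\zeta\in(0,1)$, and let $\mathcal H$ confine $\theta$ to a bounded set. For small $\epsilon>0$, take
$$a_0(x)=\lambda^{-3}1\{x>(1+\epsilon)\sqrt{2\lambda}\}.$$
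Then $A\le1/n$ whenever $|\mu|\le\lambda^{1/4}$ and $n$ is large. On the set where $\mu\ge\zeta\sqrt{2\lambda}$ and $\tau\ge1-\epsilon$, we have $A\ge n^{-(1+\epsilon-\zeta)^2/(1-\epsilon)+o(1)}$. This set has $H$-probability $n^{-\zeta^2/\omega+o(1)}$.

Apply Lemma 2, let $\epsilon\downarrow0$, and interchange the minimum and maximum as before, now with $2\zeta-\zeta^2$ in place of $\beta(\zeta)$. This gives
$$\limsup_{n\to\infty}\frac{-\log D_{N,n}}{\lambda}\le\max_{0\le s\le2}\Big\{\Lambda(s)-s+\frac{s}{1+s\omega}\Big\}\le\gamma_0+\frac{2}{1+2\omega}.\qquad\square$$

## REFERENCES

Ascolani, F. (2026), "Posterior Concentration and Adaptation of the Mixing Measure in Dirichlet Process Mixtures," arXiv:2606.29109.

Campbell, T., Huggins, J. H., How, J. P., and Broderick, T. (2019), "Truncated Random Measures," *Bernoulli*, 25, 1256–1288.

Dong, A. (2026), "DP-Splat: Bayesian Nonparametric Complexity Control for Gaussian Splatting," arXiv:2607.10912.

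Donoho, D., and Jin, J. (2004), "Higher Criticism for Detecting Sparse Heterogeneous Mixtures," *The Annals of Statistics*, 32, 962–994.

Ferguson, T. S. (1973), "A Bayesian Analysis of Some Nonparametric Problems," *The Annals of Statistics*, 1, 209–230.

Ingster, Yu. I. (1997), "Some Problems of Hypothesis Testing Leading to Infinitely Divisible Distributions," *Mathematical Methods of Statistics*, 6, 47–69.

Ishwaran, H., and James, L. F. (2001), "Gibbs Sampling Methods for Stick-Breaking Priors," *Journal of the American Statistical Association*, 96, 161–173.

——— (2002), "Approximate Dirichlet Process Computing in Finite Normal Mixtures: Smoothing and Prior Information," *Journal of Computational and Graphical Statistics*, 11, 508–532.

Ishwaran, H., and Zarepour, M. (2000), "Markov Chain Monte Carlo in Approximate Dirichlet and Beta Two-Parameter Process Hierarchical Models," *Biometrika*, 87, 371–390.

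Nguyen, T. D., Huggins, J., Masoero, L., Mackey, L., and Broderick, T. (2020), "Independent Finite Approximations for Bayesian Nonparametric Inference," arXiv:2009.10780.

Sethuraman, J. (1994), "A Constructive Definition of Dirichlet Priors," *Statistica Sinica*, 4, 639–650.

Sion, M. (1958), "On General Minimax Theorems," *Pacific Journal of Mathematics*, 8, 171–176.

Wu, Y., and Yang, P. (2020), "Optimal Estimation of Gaussian Mixtures via Denoised Method of Moments," *The Annals of Statistics*, 48, 1981–2007.
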